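# An Osgood Criterion for Feasibility Rates of the Inertial Farthest-Point Method for Bilevel Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial method of Yimer, Kumam, Gebrie and Wangkeeree solves a strongly monotone variational inequality with fixed point and minimizer constraints. Each iteration uses the nonexpansive mapping that moves the current point farthest. We determine when the constraint violation of the last iterate has a uniform rate over normalized problems. Assume that each mapping separately satisfies $\operatorname{dist}(x,\operatorname{Fix}U_j)\le\omega(\|x-U_jx\|)$ for a concave modulus $\omega(r)\ge2r$. For all admissible parameters, a rate independent of the dimension and of the number of mappings exists if and only if $\int_0^1dr/\omega(r)=\infty$. If the upper level step sizes are nonincreasing, two gradient mappings that are Hölder regular of every order below one already exclude a uniform rate, whatever admissible inertia is used. Under the same assumption, given any null sequence, there is a single such problem in $\ell^2$ whose violation exceeds that sequence infinitely often.

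**Keywords:** bilevel variational inequality; fixed point problem; inertial term; last iterate; Osgood condition

## 1. Introduction

In a bilevel problem, the feasible set of the upper level is the solution set of a lower level problem. Let $C$ be a closed convex subset of a real Hilbert space $H$, let $f$ be convex, and let $U_1,\dots,U_M:C\to C$ be nonexpansive. Yimer et al. [1] studied the problem

$$\text{find }\bar x\in\Omega\text{ such that }\langle F(\bar x),x-\bar x\rangle\ge0\quad\forall x\in\Omega,\qquad \Omega=\operatorname*{argmin}_Cf\cap\bigcap_{j=1}^M\operatorname{Fix}U_j.\tag{1}$$

Their method combines inertia, gradient projection, a Mann step with the most violated mapping, and Yamada's hybrid steepest descent step [2]. They proved strong convergence. Their stated aim was speed, but they gave no rate.

Without an assumption on how the sets intersect, the distance to a solution can decay arbitrarily slowly even for alternating projections [3]. The usual measure of speed is therefore the residual $\max_j\|x-U_jx\|$. For one mapping, it is $O(N^{-1/2})$ after $N$ Mann steps [4] and $O(N^{-1})$ after $N$ suitably anchored steps [5]. Cyclic projections onto convex sets give $o(N^{-1/4})$ [6].

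Less is known about the farthest-point rule. Its convergence has been studied in [7–9], and linear rates hold when both the mappings and their intersection are linearly regular [8]. For quasi-cyclic rules, Hölder regularity of both gives polynomial rates [10]. The closest result that needs no regularity of the intersection is due to Zamani and Glineur [11]. Their analysis of Polyak's step gives the last-iterate rate $O(N^{-1/4})$ for remotest projections. It uses the convexity of distance functions, which residuals of nonexpansive mappings do not share.

In this paper, we ask which property of the individual mappings is needed for such a rate. Theorem 1 gives an exact answer: their modulus of regularity must satisfy Osgood's condition, familiar from uniqueness for differential equations [12]. Thus linear and log-linear error bounds suffice, and no Hölder error bound of order below one does. For nonincreasing upper level steps, Theorem 2 produces the failure with only two gradient mappings and for every admissible inertia.

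Several ideas come from elsewhere. Using an earlier iterate as the reference point is a device of Shamir and Zhang [13]. Moving along a sphere with little loss of norm goes back to Baillon [14] and Hundal [15]. The delayed cascade in Lemma 6 is in the spirit of Tao's construction [16]. Temlyakov's criterion for weak greedy algorithms [17] is an analogous exact test for a different question, namely convergence.

## 2. Preliminary

**Definition 1.** A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge2r$. It is *Osgood* if $\int_0^1dr/\omega(r)=\infty$. A mapping $U$ is *$\omega$-regular* if $\operatorname{dist}(x,\operatorname{Fix}U)\le\omega(\|x-Ux\|)$ on its domain. It is *Hölder regular of order $\gamma$* if this holds with $\omega(r)=A(r+r^\gamma)$ for some $A$.

A modulus is strictly increasing. The function $s\mapsto\omega^{-1}(2s)$ is convex and at most $s$, so it is 1-Lipschitz. The letters $c$ and $\bar c$ denote positive constants that may change between lines.

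**Lemma 1.** *Let $U:C\to C$ be nonexpansive with a fixed point. Let $y,v\in C$, $\beta\in(0,1)$, $t=(1-\beta)y+\beta Uy$ and $r=\|y-Uy\|$. Then*
$$\|t-v\|^2\le\|y-v\|^2-\beta(1-\beta)r^2+2r\operatorname{dist}(v,\operatorname{Fix}U).$$

**Proof.** For $v'=P_{\operatorname{Fix}U}v$ we have $\|t-v'\|^2\le\|y-v'\|^2-\beta(1-\beta)r^2$. Replacing $v'$ by $v$ changes the difference of the squared distances by $2\langle t-y,v'-v\rangle$. □

**Lemma 2.** *Let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient and a minimizer $\hat x$ over $C$. Put $\Delta=f-f(\hat x)$ and $y=P_C(z-\lambda\nabla f(z))$. Then, for $v\in C$,*
$$\|y-v\|^2\le\|z-v\|^2-c\big(\|y-z\|^2+\Delta(y)\big)+\bar c\,\Delta(v).$$
*The constants depend only on $L$ and on a compact subinterval of $(0,2/L)$ containing $\lambda$.*

**Proof.** The projection inequality gives
$$\|y-v\|^2\le\|z-v\|^2-\|y-z\|^2+2\lambda J,\qquad J=\langle\nabla f(z),v-y\rangle.$$
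Convexity and smoothness give $J\le\Delta(v)-\Delta(y)+\frac L2\|y-z\|^2$.

For a second bound, write $\Delta=h+l$ with $l=\langle\nabla f(\hat x),\cdot-\hat x\rangle$. Then $l\ge0$ on $C$ and $\|\nabla h\|^2\le2Lh$. With $g=\nabla h(z)$ and $0<\delta<1$,
$$\langle g,v-z\rangle\le h(v)-h(z)-\frac{\|g-\nabla h(v)\|^2}{2L}\le\Big(1+\frac1\delta\Big)h(v)-\frac{2-\delta}{2L}\|g\|^2.$$
Hence $J\le(1+1/\delta)\Delta(v)+\frac{L}{2(2-\delta)}\|y-z\|^2$. Combine the two bounds with weights $\delta$ and $1-\delta$, choosing $\delta$ so that $\lambda L(\delta+\frac12)<1$ on the given interval. □

**Lemma 3.** *Let $A$ be nonempty, closed and convex. Let $\chi$ be nondecreasing and 1-Lipschitz on $[0,\infty)$ and vanish exactly at $0$. Define*
$$N_{A,\chi}(x)=\chi(\operatorname{dist}(x,A))\frac{x-P_Ax}{\|x-P_Ax\|}\quad(x\notin A),\qquad N_{A,\chi}=0\text{ on }A.$$
*This mapping is firmly nonexpansive and is the gradient of a convex function. If a closed convex set $B$ meets $A$, then $G=N_{A,\chi}+I-P_B$ vanishes exactly on $A\cap B$, and $I-G$ is nonexpansive.*

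**Proof.** Both $\Phi(x)=\int_0^{\|x\|}\chi$ and $\frac12\|x\|^2-\Phi(x)$ are convex, so $\Phi^*$ is 1-strongly convex. The same holds for the conjugate of $\inf_{a\in A}\Phi(\cdot-a)$. The gradient of this function is $N_{A,\chi}$, which is therefore firmly nonexpansive [18, Theorem 18.15]. Next, $I-G$ is the average of the nonexpansive mappings $I-2N_{A,\chi}$ and $2P_B-I$. Finally, $\langle Gx,x-v\rangle\ge\|N_{A,\chi}(x)\|^2+\|x-P_Bx\|^2$ for $v\in A\cap B$. □

## 3. Main Result

We assume that $\Omega\neq\emptyset$ and that the following conditions hold.

**(A1)** $F:H\to H$ is $\sigma$-strongly monotone and $\kappa$-Lipschitz.

**(A2)** $f$ is convex with $L$-Lipschitz gradient on $H$.

We impose (A2) on all of $H$ because the inertial point can leave $C$.

**Algorithm 1** ([1]). Choose $x_0,x_1\in C$ and parameters satisfying:

- **(C1)** $0\le\theta<1$;
- **(C2)** $0<\mu<\min\{2\sigma/\kappa^2,1/(2\sigma)\}$;
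- **(C3)** $0<\alpha_n<1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(C4)** $0<\varepsilon_n=o(\alpha_n)$;
- **(C5)** $0\le\rho_n\le1-\alpha_n$ and $\lim\rho_n<1$;
- **(C6)** $\lambda_n$ converges and $0<\inf\lambda_n\le\sup\lambda_n<2/L$;
- **(C7)** $0<\inf\beta_n\le\sup\beta_n<1$.

For $n\ge1$, choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$ and compute
$$\begin{aligned}
z_n&=x_n+\theta_n(x_n-x_{n-1}),& y_n&=P_C(z_n-\lambda_n\nabla f(z_n)),\\
j_n&\in\operatorname*{argmax}_j\|y_n-U_jy_n\|,& t_n&=(1-\beta_n)y_n+\beta_nU_{j_n}y_n,\\
x_{n+1}&=\rho_nz_n+(1-\rho_n)t_n-\mu\alpha_nF(t_n).
\end{aligned}$$

A *run* is any sequence obtained in this way, and its *residual* is $r_n=\max_j\|y_n-U_jy_n\|$. A problem is *normalized* if some $\hat x\in\Omega$ satisfies $\|x_0-\hat x\|\le1$, $\|x_1-\hat x\|\le1$ and $\|F(\hat x)\|\le\sigma$.

Fix $\sigma,\kappa,L$ and the parameters. Constants may depend on them, but never on $H$ or $M$. Let $W_N(\omega)$ be the supremum of $r_N$ over all runs of all normalized problems with $\omega$-regular mappings. Put
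$$\bar\alpha_N=\frac2N+\sup_{n\ge N/2}\alpha_n.$$

**Remark 1.** Our examples have $C=H$ and $F=\sigma(I-p)$. Then
$$x_{n+1}=\rho_nz_n+(1-\rho_n-a_n)y_n+a_np-b_n(y_n-U_{j_n}y_n),\tag{2}$$
where $a_n=\mu\sigma\alpha_n<\frac12$ and $b_n=(1-\rho_n-a_n)\beta_n<1$. Conditions (C2), (C5) and (C7) give $b_*:=\inf b_n>0$.

An example can be scaled by $\ell\in(0,1]$, using $\ell U_j(\cdot/\ell)$, $\ell^2f(\cdot/\ell)$, $\ell p$, $\ell x_0$ and $\ell x_1$. Its runs are $\ell$ times the original runs with tolerances $\varepsilon_n/\ell$. The modulus becomes $\ell\omega(r/\ell)\le\omega(r)$.

**Lemma 4.** *Consider a run of a normalized problem. Let $e_n=r_n^2+\|y_n-z_n\|^2+\Delta(y_n)$ and $I_N=\lfloor1/\bar\alpha_N\rfloor$. Put $s_i=(e_{N-i}+\bar\alpha_N)^{1/2}$ and $S_i=\sum_{l<i}s_l$. Then*
$$\sum_{i=0}^{I_N}s_i^2\le\bar c.\tag{3}$$
*If the mappings are $\omega$-regular, then also*
$$\sum_{l<i}s_l^2\le\bar c\big(is_i^2+\omega(s_i)S_i\big),\qquad1\le i\le I_N.\tag{4}$$

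**Proof.** Lemmas 1 and 2 give $\|t_n-\hat x\|\le\|y_n-\hat x\|\le\|z_n-\hat x\|$. By (C2), $I-\mu F$ is a strict contraction. As in [1], it follows that
$$\|x_{n+1}-\hat x\|\le(1-c\alpha_n)\|x_n-\hat x\|+\varepsilon_n+\mu\sigma\alpha_n.$$
Hence all iterates lie within $\bar c$ of $\hat x$, regardless of the choice of $j_n$. For $n\ge N/2$, the point $z_{n+1}$ is then within $\bar c\bar\alpha_N$ of $\rho_nz_n+(1-\rho_n)t_n$. For $v\in C$ within $\bar c$ of $\hat x$, the two lemmas yield
$$\|z_{n+1}-v\|^2\le\|z_n-v\|^2-ce_n+\bar c\Big(\Delta(v)+r_n\max_j\operatorname{dist}(v,\operatorname{Fix}U_j)+\bar\alpha_N\Big).$$
Summing with $v=\hat x$ proves (3). For (4), take $v=y_{N-i}$ and sum over $N-i<n\le N$. Here $\Delta(v)\le s_i^2$, all the distances are at most $\omega(s_i)$, and $\|z_{N-i+1}-v\|\le\bar cs_i$. □

**Lemma 5.** *If $\omega$ is not Osgood, there is $m_*>0$ such that $W_N(\omega)\ge m_*/2$ for infinitely many $N$. If $\alpha_n$ is nonincreasing, this holds for all large $N$.*

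**Proof.** We take $f=0$ and $\theta_n=0$, prescribe an orbit, and then define one mapping for each step. Put $\eta=b_*/5$ and $\nu=\sqrt{1+\eta^2}$. Fix $\delta>0$, small in terms of $b_*$. Choose $m_*\le\delta/8$ with
$$\omega(2m_*)\le b_*,\qquad\int_0^{2m_*}\frac{dr}{\omega(r)}\le\frac{\delta^4}{32}.$$

*Step 1: sizes and timing.* Given $0<m<m_*$, define
$$\hat s_0=0,\qquad\hat m_i=me^{\delta\hat s_i},\qquad\hat s_{i+1}=\hat s_i+\delta^2\hat m_i\omega(\hat m_i).$$
Let $T$ be the first index with $\hat m_T\ge m_*$. For $i<T$ we have $\hat m_{i+1}\le2\hat m_i$ and $\int_{\hat m_i}^{\hat m_{i+1}}dr/\omega\ge\delta^3\hat m_i^2/2$. Thus $\sum_{i<T}\hat m_i^2\le\delta/16$. For every $m'\le m_*$,
$$Tm^2\le2\delta^{-3}\int_0^{2m'}\frac{dr}{\omega(r)}+(m/m')^2.$$
Consequently, $Tm^2\to0$ as $m\to0$.

Let $h_1=0$ and $h_{n+1}=(1-a_n)h_n+1$. This sequence is unbounded because $a_n\to0$. Take a large $N$ with $h_N=\max_{n\le N}h_n$. If $\alpha_n$ is nonincreasing, induction gives $a_nh_n\le1$, so every $N$ qualifies. Set $m^2=\delta/(16h_N)$ and $n_1=N-T$. Then $T=o(h_N)$, and $h_n\ge h_N-T$ for $n_1\le n\le N$. Since $0\le h_N-h_{n_1}=T-\sum_{n_1\le n<N}a_nh_n$, we obtain
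$$\sum_{n_1\le n<N}a_n=o(1).\tag{5}$$
For $n\le N$, put $m_n=\hat m_{(n-n_1)_+}$ and $s_n=\hat s_{(n-n_1)_+}$. Put $s_{N+1}=s_N$.

*Step 2: the orbit.* Take jointly orthonormal vectors $\mathbf e_i$ and $g_n$. Define
$$\Gamma(i\pi/2+s)=\cos s\,\mathbf e_i+\sin s\,\mathbf e_{i+1},\qquad0\le s\le\pi/2,\quad i\ge0.$$
Points of this curve are orthogonal when their parameters differ by at least $\pi$. Let $v_n=\Gamma(s_n)$ and $p=v_1$. Set $R_1=1$ and
$$\begin{aligned}
R_{n+1}&=(1-a_n)R_n+a_n\mathbf 1_{n<n_1}-4b_nm_n^2,\\
q_n&=m_n(\eta g_n-g_{n+1})+4m_n^2v_n,\qquad\tau_n=R_{n+1}(v_n-v_{n+1})/b_n.
\end{aligned}$$
Start at $x_0=x_1=v_1+mg_1$ and define
$$x_{n+1}=(1-a_n)x_n+a_np-b_n(q_n+\tau_n).\tag{6}$$

The component of $x_n$ in the span of the $\mathbf e_i$ is $R_nv_n+Q_nv_1$, where $0\le Q_n\le\sum_{n_1\le l<n}a_l$. For $n\le n_1$ we have $0\le1-R_n\le4m^2h_n\le\delta/4$. By Step 1 and (5), this component is within $\delta$ of $v_n$ for all $n\le N$, and $0<R_n\le1$. It follows that
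$$\|\tau_n\|\le\frac{\delta^2m_n\omega(m_n)}{b_*}\le\delta^2m_n,\quad\|q_n\|\le(\nu+\delta)m_n,\quad\langle\tau_n,x_n\rangle\ge0,\quad\langle\tau_n,q_n\rangle\ge0.$$

Let $Z_n(l)=\langle\eta g_n-g_{n+1},x_l\rangle$. By (6), $Z_n(l)=0$ for $l<n$, and
$$\eta b_*m_n/2\le Z_n(n)\le\eta m_n,\qquad Z_n(n+1)\le-4\eta m_n,\qquad Z_n(n+2)\le0.$$
Afterwards, $Z_n(l)$ is only multiplied by positive factors. Therefore
$$\langle q_n,x_l-x_n\rangle\le-(\eta b_*/2-8\delta)m_n^2<0\qquad(l\ne n).\tag{7}$$

*Step 3: the mappings.* Let $k_n=\delta q_n+\tau_n$, so that $\delta m_n\le\|k_n\|\le2\delta m_n$. For $1\le n\le N$, define
$$\begin{aligned}
A_n&=\{x:\langle k_n,x-x_n\rangle+\|k_n\|^2\le0\},\\
B_n&=\{x:\langle q_n,x-x_n\rangle+(1-\delta)\|q_n\|^2\le0\},\\
\chi_n(s)&=\max\{\min(s,\|k_n\|),\ \omega^{-1}(2s)\},\\
U_n&=I-N_{A_n,\chi_n}-(I-P_{B_n}).
\end{aligned}$$
Then $x_n-U_nx_n=q_n+\tau_n$, which has norm at least $\nu m_n$.

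Since $\langle q_n,x_n\rangle\ge4(1-\delta)m_n^2$, we have $\langle q_n,x_n\rangle\ge\|q_n\|^2$ and $\langle k_n,x_n\rangle\ge\|k_n\|^2$. So every vector orthogonal to $q_n$ and $\tau_n$ is fixed by $U_n$. In particular, $0$ is a common fixed point. The mappings are nonexpansive by Lemma 3. They are $\omega$-regular, because $\langle k_n,q_n\rangle\ge0$ implies, with $r=\|x-U_nx\|$,
$$\operatorname{dist}(x,A_n\cap B_n)\le\operatorname{dist}(x,A_n)+\operatorname{dist}(x,B_n)\le\omega(r)/2+r\le\omega(r).$$

*Step 4: the selection.* Let $n\ne l$. If $s_l\le s_n-\pi$, then $x_l$ is orthogonal to $q_n$ and $\tau_n$, so $U_nx_l=x_l$. Otherwise $m_n\le e^{\pi\delta}m_l$, and (7) gives
$$\operatorname{dist}(x_l,B_n)\le(\nu-\eta b_*/4+5\delta)m_n,\qquad\operatorname{dist}(x_l,A_n)\le\|k_n\|+\frac{2\|\tau_n\|}{\|k_n\|}\le\frac{3\delta}{b_*}\omega(m_n).$$
Convexity of $\omega^{-1}$ yields $\chi_n(\operatorname{dist}(x_l,A_n))\le6\delta m_n/b_*$. For small $\delta$, we conclude that $\|x_l-U_nx_l\|<\nu m_l$.

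Thus $j_l=l$ at every step, and (6) agrees with (2). This run has $r_N\ge m_*$. Scaling by $1/2$ normalizes the problem. □

**Theorem 1.** *Let (A1), (A2) and (C1)–(C7) hold, and let $\omega$ be a modulus. Then*
$$\lim_{N\to\infty}W_N(\omega)=0\quad\Longleftrightarrow\quad\int_0^1\frac{dr}{\omega(r)}=\infty.$$
*If $\omega$ is linear, then $W_N(\omega)\le\bar c\,\bar\alpha_N^{\,c}$, with constants depending also on its slope. If $\omega$ is not Osgood and $\alpha_n$ is nonincreasing, then $\liminf W_N(\omega)>0$.*

**Proof.** Lemma 5 proves the negative assertions. For the positive ones, use the notation of Lemma 4. We first claim that
$$\omega(s_i)S_i\ge cs_0^2,\qquad1\le i\le I_N.\tag{8}$$
Choose $l\in\{1,\dots,i\}$ minimizing $s_l$. If $s_l\ge s_0$, the claim is immediate. Otherwise $ls_l\le S_l$, and (4) gives $s_0^2\le\bar c\,\omega(s_l)S_l\le\bar c\,\omega(s_i)S_i$.

By (3) and (8),
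$$\bar c\ge\sum_{i=1}^{I_N}s_i(S_{i+1}-S_i)\ge\int_{S_1}^{S_{I_N+1}}\omega^{-1}(cs_0^2/S)\,dS.$$
Here $r_N\le s_0=S_1\le\bar c$ and $S_{I_N+1}\ge\bar\alpha_N^{-1/2}$. For large $N$, therefore,
$$\int_{\bar c}^{\bar\alpha_N^{-1/2}}\omega^{-1}(cr_N^2/S)\,dS\le\bar c.\tag{9}$$
For every $\epsilon>0$, Fubini's theorem gives
$$\int_{\bar c}^\infty\omega^{-1}(\epsilon/S)\,dS=\int_0^\infty\big(\epsilon/\omega(r)-\bar c\big)_+dr.$$
This is infinite when $\omega$ is Osgood. Since $\bar\alpha_N\to0$, inequality (9) forces $W_N(\omega)\to0$.

If $\omega$ is linear, put $E_i=\sum_{l<i}s_l^2$. Inserting $S_i\le\sqrt{iE_i}$ in (4) gives $E_i\le\bar c\,is_i^2$. Hence $E_{i+1}\ge(1+c/i)E_i$, and (3) yields $s_0^2\le\bar c\,\bar\alpha_N^{\,c}$. □

Lemma 5 uses $N$ mappings and a run without inertia. We now remove both features at the Hölder level. The construction passes a vector of nearly constant length through successively faster blocks. In each block, one constraint transports the vector. A second constraint keeps the residual large enough to postpone the next block.

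**Lemma 6.** *Let $\alpha_n$ be nonincreasing. There is $c_*>0$ with the following property. For all $N$ and $\delta>0$, there are a finite-dimensional space of vectors $(\xi,u)$, a point $p$ with zero $u$-part and $\|p\|\le21$, and mappings $U_j=I-\nabla f_j$, $j=1,2$, such that:*

1. *each $f_j$ is convex, has 1-Lipschitz gradient, and vanishes near $0$;*
2. *$\|p-U_jp\|\le\delta$, and $U_j$ is Hölder regular of every order $\gamma\in(0,1)$, with a constant depending only on $\gamma$;*
3. *for $f=\frac L2\|u\|^2$, $F=\sigma(I-p)$ and $x_0=x_1=p$, every run has $r_n>c_*$ for some $n\ge N$. This remains true if $j_n$ is arbitrary for $n<N$.*

**Proof.** We fix a large $k_0$, depending only on the parameters, and take $K$ as large as required. The coordinates are $\xi_k$ for $k_0-1\le k\le K$ and $u_k$ for $k_0\le k\le K$. The point $p$ has $\xi_K=20$, $\xi_{K-1}=-1$ and all other coordinates zero. Put
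$$w_k=e^{-k^3},\quad d_k=w_1\cdots w_k,\quad D_k=d_kw_k^{-3},\quad\zeta_k=e^{-2k^2},\quad\vartheta_k=k^{-2},\quad\Lambda_k=\cot\vartheta_k.$$
Let $h_k=1-20/k$, and let $h_k'=h_k$ except that $h'_{K-1}=6$. *Block $k$* consists of the coordinates $(\xi_k,\xi_{k-1},u_k)$. On it, define
$$\begin{aligned}
\phi_k&=\max_{0\le t\le\pi/2}e^{-\Lambda_kt}(\xi_k\sin t-\xi_{k-1}\cos t),&A_k&=\{u_k\ge D_k(\phi_k-\zeta_k)\},\\
\psi_k&=d_k(\xi_k+\zeta_k^{-3}\xi_{k-1}-h_k'),&B_k&=\{u_k\ge\psi_k\},\\
\chi_k(s)&=\max\{w_k^5s,\ s-D_k/w_k\},&G_k&=\tfrac12\big(N_{A_k,\chi_k}+I-P_{B_k}\big).
\end{aligned}$$
Set $U_j=I-\sum_{k\equiv j\ (\mathrm{mod}\ 2)}G_k$. Blocks of equal parity are disjoint, and $0$ is interior to every $A_k$ and $B_k$. So Lemma 3 gives assertion 1.

Both sets are epigraphs of $D_k$-Lipschitz functions, and both terms of $G_k$ have nonpositive $u_k$-component. Hence $4\|G_k\|\ge\max\{\operatorname{dist}(\cdot,B_k),\chi_k(\operatorname{dist}(\cdot,A_k))\}$. Moving in the $u_k$-direction gives
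$$\operatorname{dist}(\cdot,A_k\cap B_k)\le8\|G_k\|+2\min\{4\|G_k\|w_k^{-5},d_kw_k^{-4}\}\le8\|G_k\|+8w_k^{-5}d_k^{1-\gamma}\|G_k\|^\gamma.$$
Since $\sum_kw_k^{-5}d_k^{1-\gamma}<\infty$ and $\|p-U_jp\|\le\bar cD_K$, assertion 2 follows.

For assertion 3, write $Y\lesssim Z$ for $Y\le e^{\bar ck^2}Z$, with $\bar c$ independent of $k,k_0,K$. We omit the index $k$ when it is clear. Up to such factors, $w_{k\pm1}$ equals $w$ and $d_{k\pm1}$ equals $dw^{\pm1}$. For large $k_0$, each fixed positive power of $w$ absorbs these factors, and $d$ is smaller than each fixed power of $w$ used below. All iterates are bounded by $\bar c$, as in Lemma 4.

Call the $\xi$-part of $-b_nG_k(y_n)$ the *push* of block $k$. The points $y_n$ and $z_n$ have the same $\xi$-part $\xi(n)$, and (2) gives
$$\xi(n+1)=(1-a_n)\xi(n)+a_np+(\text{pushes of the selected mapping})+\iota_n.\tag{10}$$
Here $\|\iota_n\|\le\varepsilon_{n+1}\le a_n/100$ for $n\ge n_0$, where $n_0$ is independent of $K$. A coordinate that starts at zero stays zero until a block changes it.

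*Step 1: one block.* For bounded $X=(\xi_k,\xi_{k-1})$ and $|u_k|\lesssim d$, the following hold.

**(a)** The $B_k$-term has norm $\lesssim d$ and $\xi$-part $\lesssim d^2$. The $A_k$-term has norm $\lesssim dw^2$ and $\xi$-part $\lesssim d^2/w$, even if only $|u_k|\le\bar cD$. The push does not increase $\xi_k$.

**(b)** $G_k=0$ if $\xi_k\le\zeta$ and $\xi_{k-1}=u_k=0$.

**(c)** If $|X|\ge\frac12$ and $-\frac\pi4\le\arg X\le\frac\pi2-2\vartheta$, the push is $l(-\sin t,\cos t)$, where
$$|t-(\arg X+\vartheta)_+|\le\sqrt w,\qquad c\vartheta e^{-2\Lambda t}\frac{d^2}w\le l\le\bar ce^{-2\Lambda t}\frac{d^2}w.$$
This remains true after adding a vector of length $\lesssim d^2$ to the push.

Parts (a) and (b) follow from the definitions, since $\chi_k(s)=w^5s$ for $s\le\bar cD$. For (c), the maximum defining $\phi_k$ is attained only at $t=(\arg X+\vartheta)_+$. Thus
$$\nabla\phi_k=e^{-\Lambda t}(\sin t,-\cos t),\qquad c\vartheta e^{-\Lambda t}\le\phi_k\le\bar ce^{-\Lambda t}.$$
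Both $\zeta$ and $|u_k|/D$ are negligible compared with $\phi_k$. The $\xi$-part $X'$ of the projection onto $A_k$ is within $\bar cD^2$ of $X$ and satisfies
$$X-X'=D\big(D(\phi_k(X')-\zeta)-u_k\big)\nabla\phi_k(X').$$
Now use $w^5D^2=d^2/w$. The $B_k$-term causes a relative error $\lesssim w$.

*Step 2: the initial period.* Let $\varrho=\sup|1-\lambda_nL|<1$ and $c_0=(1-\varrho)\inf(1-\rho_n)$. Whenever $P,E\ge0$ and $|u_k(t_n)|\le\max\{|u_k(y_n)|,P\}+E$, the iteration gives
$$|u_k(z_{n+1})|-P\le(1-c_0)\big(|u_k(z_n)|-P\big)_++E+\varepsilon_{n+1}.\tag{11}$$
Whichever mapping is selected, two valid choices are
$$(P,E)=(\bar cD_k,0),\qquad(P,E)=\big((\psi_k)_+,\ \chi_k(\operatorname{dist}(y_n,A_k))\big).$$

Take $k=K$, and enlarge $n_0$ so that $a_n\le c_0/2$ for $n\ge n_0$. As $K\to\infty$, the iterates with $n\le n_0$ approach $p$. While $\|\xi(n)-p\|\le\frac12$, only block $K$ can act, and its push is at most $D(\bar cD+|u_K(z_n)|)$. By (10) and the first choice in (11), the quantity $V_n=\|\xi(n)-p\|+2D|u_K(z_n)|/c_0$ satisfies
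$$V_{n+1}\le(1-a_n)V_n+0.02a_n+\bar cD^2\qquad(n\ge n_0).$$
So $V_n\le0.03$ until $a_n<d^{3/2}$, and $V_n\le0.04$ for $\lceil1/d\rceil$ further steps. Let $n_*$ be the end of these steps. For large $K$ we have $n_*\ge N$.

During the first half of the further steps, (11) reduces $|u_K|$ to at most $\bar cD$. During the second half, its second choice and (a) reduce $|u_K|$ to at most $dw$, because $\psi_K<0$. No selection rule has been used so far.

*Step 3: residuals of the blocks.* For every $k$ and $n\ge n_*$,
$$|u_k(z_n)|\le(\psi_k)_++d_kw_k.$$
This holds at $n_*$ and is preserved by the second choice in (11). Indeed, by (a), the inductive hypothesis and $a_n\le d_K^{3/2}$, the quantities $E$, $\varepsilon_{n+1}$ and the one-step change of $\psi_k$ are all $\lesssim d_kw_k^2$. Since $|u_k(y_n)|\le\varrho|u_k(z_n)|$, Step 1 applies at $y_n$, and
$$\|G_k(y_n)\|\lesssim d_k,\qquad\|G_k(y_n)\|\gtrsim d_k\quad\text{if }\psi_k\ge\vartheta_{k+1}d_k.\tag{12}$$

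*Step 4: the stages.* Let $n_K=n_*$. For $k_0\le k<K$, let $n_k$ be the first $n\ge n_*$ with $\xi_{k-1}(n)\ge\zeta_k^2$. *Stage $k$* is the interval $n_k\le n<n_{k-1}$. By (b), block $k-1$ has not acted before this stage, and the blocks below it vanish throughout the stage.

Write $(X_1,X_2,X_3)=(\xi_k,\xi_{k-1},\xi_{k-2})$ and $X=(X_1,X_2)$. Call a step *old* if the selected mapping contains block $k$, and *new* otherwise. We need two facts.

**(S1)** Suppose that no new step has occurred in the stage and $X_2\le h'_{k-1}$. The next step is old if $X_2\ge\zeta^2$. It is also old if $k=K$, $X_2<\zeta^2$ and $X$ lies in the region of (c).

Indeed, $X_3=u_{k-1}=0$, so the $B_{k-1}$-term vanishes. By (a) and (12), the new mapping has residual $\lesssim dw$. In the first case $\psi_k\ge d$, so the old residual is $\gtrsim d$. In the second case, the new residual is zero by (b) and the old one is nonzero by (c).

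**(S2)** As long as the new steps occur at $X_2\ge\frac12$, each new push raises $X_3$ by an amount $\gtrsim d^2/w^3$ and lowers $X_2$ by at most a tenth of that amount. Moreover, $X_3\ge0$, and old steps occur only at $X_2<h'_{k-1}+\vartheta$.

We argue by induction on $n$. The statement about pushes is (c) for block $k-1$. For the sign, let $x_n'$ be the $\xi_{k-2}$-coordinate of $x_n$, and put $\theta'=(1+\theta)/2$. If $x_n'\ge\theta'x_{n-1}'\ge0$, then
$$X_3\ge\big(1-\theta(1-\theta')/\theta'\big)x_n'.$$
The coefficient exceeds $\theta'$, the push on $X_3$ is nonnegative, and $a_n$ is small. Hence $X_3\ge0$ and $x_{n+1}'\ge\theta'x_n'$. Finally, if $X_2\ge h'_{k-1}+\vartheta$, then (12) makes the new residual $\gtrsim d/w$, while the old one is $\lesssim d$.

*Step 5: stage $K$.* We maintain by induction that
$$X_1\le20.1,\qquad X_2\le6.1,\qquad X_1+X_2+X_3\ge18.9,\tag{13}$$
and that $X_2+X_3\ge2$ once $X_2$ has exceeded $6$. The bounds (13) hold at $n_*$ and imply $|\arg X|\le0.45$. So (c) and (S2) apply, and every push increases $X_1+X_2+X_3$. Together with (a), (S2) and (10), this preserves (13).

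By (S1), all steps are old until $X_2>6$. Their pushes on $X_2$ are bounded below and $a_n\to0$, so $X_2$ does cross $6$. At the first crossing, (10) gives $a_n\le l$, and $t\ge0.28$ in (c). Since $a_n$ is nonincreasing, from then on
$$a_n\le\bar ce^{-0.56\Lambda}d^2/w.\tag{14}$$
If $X_2\le2.1$ later, then $X_1\ge16.7$ and $t\le0.13$. An old push then raises $X_2$ by at least $c\vartheta e^{-0.26\Lambda}d^2/w$, which dominates (14). Such steps, and all new steps, therefore increase $X_2+X_3$. This preserves $X_2+X_3\ge2$.

If the stage never ended, every sufficiently late step would increase $X_2+X_3$ by a fixed amount, which is impossible. Thus $n_{K-1}<\infty$ and $\xi_{K-1}(n_{K-1})\ge1$. By (14), $a_n\le d_{K-1}^2$ from then on.

*Step 6: stage $k$, for $k_0<k<K$.* Suppose that the stage begins with $X_1\ge h_k-\vartheta_k$. We show that it ends with $X_2\ge h_{k-1}-\vartheta_{k-1}$. Initially $\zeta^2\le X_2\le2\zeta^2$. We maintain by induction that $X$ is in the region of (c), that $X_2\ge\zeta^2$, and that the new steps move $X$ by a total length of at most $\zeta$.

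In (10), the change not caused by pushes is $O(d^2)$. By (c), each old step increases $X_2$, increases $\arg X$ by $\gtrsim d^2/w$, and does not decrease $\ln|X|+2\vartheta\arg X$. There are therefore $\lesssim w/d^2$ old steps, and together they change $X_3$ by $\lesssim w$.

By (S1), the first new step has $X_2>h_{k-1}$. Afterwards $X_2\ge h_{k-1}-\zeta\ge\frac12$, so (S2) applies. A new step changes $X_1$ by only $\lesssim d^2$. Hence it moves $X$ by less than it raises $X_3$. The total of these movements is at most $2\zeta_{k-1}^2+\sqrt w\le\zeta/2$.

The estimate for $\ln|X|$, (S2) and $h_k-h_{k-1}\ge20\vartheta$ now give
$$|X|\ge h_k-5\vartheta,\qquad X_2\le h_{k-1}+2\vartheta\le h_k-18\vartheta.$$
Thus $\sin\arg X\le1-13\vartheta$, which keeps $X$ in the region of (c) and closes the induction. Both kinds of steps are finite in number. The stage ends, after at least one new step, with $X_2\ge h_{k-1}-\zeta$, as required.

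We therefore reach $n_{k_0}<\infty$. At that time $\psi_{k_0}\ge d_{k_0}$, and (12) bounds $r_n$ below by a positive constant independent of $K$. □

**Theorem 2.** *Let (C1)–(C7) hold with $\alpha_n$ nonincreasing. The problems below are normalized, satisfy (A1) and (A2), and have $C=H$, $F=\sigma(I-p)$, a quadratic $f$ and $M=2$. Each $U_j=I-\nabla f_j$, where $f_j$ is convex with 1-Lipschitz gradient. Each $U_j$ is Hölder regular of every order $\gamma\in(0,1)$, with a constant depending only on $\gamma$.*

1. *There is $c>0$ such that, for every $N$, there is a finite-dimensional problem on which every run satisfies $\sup_{n\ge N}r_n\ge c$.*
2. *For every sequence $\pi_n\to0$, there is a problem in $\ell^2$ on which every run satisfies $r_n>\pi_n$ for infinitely many $n$.*

**Proof.** Part 1 follows from Lemma 6 and Remark 1.

For part 2, we take the orthogonal sum of examples from Lemma 6, scaling the $i$-th by $\ell_i=2^{-i}/21$. Let $c_i>0$ be the resulting residual bound. It does not depend on the numbers $N,\delta$ in that lemma. We construct the components and numbers $N_i,\delta_i,T_i$ inductively, starting with $T_0=0$.

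Choose $N_i>T_{i-1}$ with $\pi_n<c_i$ for $n\ge N_i$, and apply Lemma 6 with $N=N_i$. Add $\frac{L_i}2\|\xi\|^2$ to this component of $f$, where $0<L_i\le L$. If $\delta$ and $L_i$ are small enough, the residual of this component is at most $2^{-i}\min_{l<i}\delta_l$ for $n\le N_i$, under every selection. For $i=1$ this requirement is void.

There are $\delta_i>0$ and $T_i'\ge N_i$ with the following property. Suppose that $L_i\le\delta_i$, and that for $N_i\le n\le T_i'$ the selected mapping maximizes the residual of this component up to an error $\delta_i$. Then this residual exceeds $c_i$ somewhere in that interval. Otherwise, let $\delta_i\to0$ and $T_i'\to\infty$, and take a diagonal limit of the choices $(j_n,\theta_n)$. The limit would be a run contradicting Lemma 6. Fix $L_i$ satisfying all these requirements.

The gradient step is now a strict contraction towards $0$ on this component. So its iterates tend to $0$, uniformly over the selections and the admissible inertia. Both mappings equal the identity near $0$. Hence the residual of the component vanishes from some time $T_i\ge T_i'$ onwards.

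Consider any run on the orthogonal sum. During $[N_i,T_i']$, the earlier components have zero residual, and the later ones have total residual at most $\delta_i$. Hence $r_n>c_i>\pi_n$ for some $n$ in this interval.

Finally, let $r^{(i)}$ be the $i$-th component's residual for $U_j$. The distance of that component to its fixed point set is at most $A_\gamma\big(r^{(i)}+\ell_i^{1-\gamma}(r^{(i)})^\gamma\big)$. Since $\sum\ell_i^{1-\gamma}<\infty$, the orthogonal sums are Hölder regular of order $\gamma$. □

## 4. Applications

The criterion also applies to the common fixed point problem without an upper level.

**Corollary 1.** *Fix $\beta\in(0,1)$ and a modulus $\omega$. Consider*
$$x_{n+1}=(1-\beta)x_n+\beta U_{j_n}x_n,\qquad j_n\in\operatorname*{argmax}_j\|x_n-U_jx_n\|.$$
*Its residual tends to zero uniformly over all finite families of $\omega$-regular nonexpansive mappings, and all starting points within distance one of a common fixed point, if and only if $\omega$ is Osgood. If $\omega(r)$ is comparable to $r\ln^s(1/r)$ near zero, with $s\ge0$, this means $s\le1$.*

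**Proof.** The proofs of Lemmas 4 and 5 and Theorem 1 remain valid with $f=0$ and $\alpha_n=\varepsilon_n=\rho_n=\theta=0$. They do not use $\sum\alpha_n=\infty$, and boundedness follows from Lemma 1. □

Corollary 1 of [1] treats common minimizers by taking gradient steps as the mappings $U_j$.

**Corollary 2.** *Consider Algorithm 1 on normalized problems with $C=H$ and $U_j=I-\nabla f_j$, where each $f_j$ is convex with 1-Lipschitz gradient. If*
$$f_j-\min f_j\ge m\operatorname{dist}^2(\cdot,\operatorname{argmin}f_j)\qquad(1\le j\le M)$$
*for some $m>0$, then $r_N\le\bar c\,\bar\alpha_N^{\,c}$, with constants depending also on $m$. Without this assumption, no uniform rate exists when $\alpha_n$ is nonincreasing, even for $M=2$.*

**Proof.** Convexity and the growth condition give $\|\nabla f_j(x)\|\ge m\operatorname{dist}(x,\operatorname{argmin}f_j)$. Apply Theorems 1 and 2. □

The failure requires both the farthest-point rule and the use of the last iterate. Changing either restores a rate by standard arguments.

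**Corollary 3.** *For normalized problems satisfying (A1) and (A2), with no regularity assumption:*

1. *Algorithm 1 satisfies $\min_{N/2\le n\le N}r_n\le\bar c\,\bar\alpha_N^{1/2}$.*
2. *If $\lambda_n,\beta_n,\rho_n$ are constant and $U_{j_n}$ is replaced by $\frac1M\sum_jU_j$, then $r_N\le\bar c\sqrt M\,\bar\alpha_N^{1/6}$.*

**Proof.** Part 1 follows from (3). In part 2, $z_{n+1}=Tz_n+O(\bar\alpha_N)$ for $n\ge N/2$, where $T$ is a fixed averaged mapping with $T\hat x=\hat x$. For large $N$, compare the last $m=\lfloor\bar\alpha_N^{-2/3}\rfloor$ steps with the exact orbit of $T$. This gives
$$\|z_N-Tz_N\|\le\bar c(m^{-1/2}+m\bar\alpha_N)\le\bar c\,\bar\alpha_N^{1/3}.$$
Lemmas 1 and 2 give $cr_N^2/M\le\|z_N-\hat x\|^2-\|Tz_N-\hat x\|^2\le\bar c\|z_N-Tz_N\|$. □

For $M=1$, part 2 concerns Algorithm 1 itself. So for constant $\lambda_n,\beta_n,\rho_n$, the number two in Theorem 2 cannot be reduced.

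## 5. Conclusions

The inertial farthest-point method has a last-iterate feasibility rate, uniform in the dimension and in the number of $\omega$-regular mappings, exactly when $\omega$ is Osgood. For nonincreasing upper level steps, two smooth gradient mappings with Hölder error bounds of every order below one can defeat any prescribed rate. No admissible inertia prevents this.

We have not determined the exact threshold on $\omega$ for a fixed number of mappings, or the best exponent for a linear modulus. We also do not know whether Theorem 2 holds without monotonicity of $\alpha_n$.
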